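# ON THE BIAS AND THE COST OF EXPONENTIALIZATION IN THE STOCHASTIC APPROXIMATION EXPECTATION MAXIMIZATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SAEM algorithm is often applied outside the curved exponential family by turning a parameter $\psi\in\mathbb R^m$ into a Gaussian latent variable of covariance $\sigma^2I$. Debavelaere and Allassonnière stated that the resulting bias is $O(\sigma^{2/(l+2)})$, where $l$ bounds the order of the critical points along the axes, and proposed to lower $\sigma$ during the run. We study how far both results can be improved. For smooth bounded positive likelihoods with finitely many critical points, all of finite order, the sharp exponent is $2$ when $m=1$. When $m\ge2$, the stated bound is false: under its hypotheses, with $l=2$, the bias can vanish arbitrarily slowly. For log-concave likelihoods of order at most $l$ (even) along every line, the sharp exponent is $2/(l-1)$. We then give a class of strongly log-concave likelihoods, with members in every dimension $m\ge10$, on which the iterates need of order $\varepsilon^{-1}$ iterations and $\varepsilon^{-3}$ exact simulations to come within $\varepsilon$ of the maximum, from almost every starting point. This holds for every adaptive choice of $\sigma$, of the step sizes and of the simulation sizes, even one that uses the position of the maximum. An explicit schedule attains both bounds.

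**Mathematics Subject Classification.** 62F12, 62L20.

*Keywords and phrases:* Expectation maximization, curved exponential family, Gaussian smoothing, lower bounds.

## 1. INTRODUCTION

In a model with a latent variable $z$, the likelihood of the data is an integral
$$g(\psi)=\int f(z,\psi)\,dz,\qquad \psi\in\mathbb R^m,$$
which is commonly maximized with the Expectation Maximization (EM) algorithm [8]. When its expectation step is intractable, simulations are used instead, as in the Monte Carlo EM [20] and the Stochastic Approximation EM (SAEM) [7]. The convergence theorem of [7] requires $f$ to be curved exponential. Kuhn and Lavielle [14] enforce this by making $\psi$ a latent variable of law $\mathcal N(\bar\psi,\sigma^2I)$ and estimating $\bar\psi$.

This *exponentialization* moves the maximum. Debavelaere and Allassonnière [6] state in their Theorem 3.5 that the bias is $O(\sigma^{2/(l+2)})$ as soon as, at each critical point and along each axis, some derivative of $g$ of order at most $l$ is nonzero. They also observe numerically that a small $\sigma$ freezes the algorithm. They therefore decrease $\sigma$ along the iterations, and suggest in their Remark 4.2 that this could be done adaptively. Two questions follow: what is the true order of the bias, and how much can the best tuning gain?

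At a nondegenerate maximum, the displacement under smoothing is classically $O(\sigma^2)$, see for instance [10]. Recent works control it under local strong convexity [21], or under a growth condition and a prescribed leading profile [13]. The hypothesis of [6] allows more degenerate maxima. We show that, for smooth likelihoods, finite degeneracy does not affect the exponent in dimension one. From dimension two on, the hypothesis of [6] implies no rate at all. We give a sharp replacement for log-concave likelihoods.

On the second question, the same artificial Gaussian law appears in iterated filtering [12] and in [1], where convergence results are proved for decreasing variances. The closest quantitative work is [9]: the associated estimator of the score at one point has mean squared error of order $N^{-2/3}$ for $N$ simulations and the best $\sigma$. This does not limit an algorithm that changes $\sigma$ and its step size as it runs. Minimax bounds for noisy optimization [17] concern a method that does not know the function, and their exponent tends to the parametric one as smoothness grows. A lower bound with oracle step sizes is known for unbiased stochastic gradient descent [15], at the parametric rate.

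We prove a lower bound of $\varepsilon^{-3}$ simulations and $\varepsilon^{-1}$ iterations that holds on a fixed smooth likelihood, for all adaptive tunings at once. The likelihood is strongly log-concave, with one skewed coordinate and sufficiently many symmetric, less curved ones. For schedules fixed in advance, as in [6], the corresponding bound on the mean squared error needs only one symmetric coordinate. Both bounds are attained. The use of a negative power as a Lyapunov function against all adapted rules, under a trace condition, follows the work of Peres, Popov and Sousi [16] on centered random walks. Here the rule also controls a drift towards the target, and our main task is to build a function that this drift cannot exploit.

Section 2 presents the algorithm, Section 3 treats the bias and Section 4 the cost.

## 2. PRESENTATION OF THE ALGORITHM

Throughout, $g=e^{-U}$ is positive, bounded and $C^\infty$ on $\mathbb R^m$. All parameters are exponentialized, which is the case "$\theta$ empty" of [6, Sect. 2.3]. The letters $c,C$ denote positive constants that may change from line to line.

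### 2.1. The exponentialized model

The observed likelihood of the exponentialized model is $g_\sigma(\bar\psi)=\mathbb E\,g(\bar\psi+\sigma\xi)$, with $\xi\sim\mathcal N(0,I)$. The conditional law of $\psi$ given the data is
$$\pi_{\sigma,\bar\psi}(d\psi)\propto g(\psi)\,e^{-|\psi-\bar\psi|^2/2\sigma^2}d\psi .$$
We write $T_\sigma(\bar\psi)$ for its mean. Differentiating under the integral gives
$$T_\sigma(\bar\psi)=\bar\psi+\sigma^2\nabla\log g_\sigma(\bar\psi),\qquad \nabla T_\sigma(\bar\psi)=\sigma^{-2}\operatorname{Cov}(\pi_{\sigma,\bar\psi}).\tag{2.1}$$
The sets of critical points of $g$ and $g_\sigma$ are $\mathcal L$ and $\mathcal L_\sigma$.

### 2.2. Tuning rules

Starting from a fixed $\bar\psi_0$, iteration $k\geq0$ consists of:

- *Tuning.* Choose $\sigma_k>0$, $\gamma_k\in[0,1]$ and an integer $M_k\ge1$.
- *Simulation.* Given the past, draw $\psi_k^1,\dots,\psi_k^{M_k}$ independently from $\pi_{\sigma_k,\bar\psi_k}$.
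- *Approximation and maximization.* Set
$$\bar\psi_{k+1}=(1-\gamma_k)\bar\psi_k+\frac{\gamma_k}{M_k}\sum_{i=1}^{M_k}\psi_k^i.$$

A *tuning rule* is any measurable way of choosing $(\sigma_k,\gamma_k,M_k)$ before the draws of iteration $k$. It may use all earlier draws, additional randomness, the target accuracy and the function $g$ itself. We write $N_n=M_0+\dots+M_{n-1}$.

The SAEM of [6] has $\sigma_k=\sigma$, $M_k=1$ and deterministic steps with $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. We call *standard hypotheses* the conditions (M1)–(M5), (SAEM1)–(SAEM4) and (A) of [6]. Besides this choice of steps and exact simulation, they require the curved exponential form, some smoothness and moments, and almost sure boundedness of the iterates. Under them, if $\mathcal L_\sigma$ is finite, the algorithm converges almost surely to a point $\bar\psi_\sigma\in\mathcal L_\sigma$ [6, 7].

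### 2.3. Two lemmas

The following tools are proved in Appendix A.

**Lemma 2.1.** *Assume that $\psi\cdot\nabla U(\psi)\ge c|\psi|^2-C$ on $\mathbb R^m$. Then the sets $\mathcal L_\sigma$ are nonempty and contained in a ball independent of $\sigma$, and the standard hypotheses hold for every $\sigma>0$.*

**Lemma 2.2.** *Let $\pi\propto e^{-W}$ with $W$ smooth and $aI\preceq\nabla^2W\preceq bI$, where $a>0$. There is a continuous martingale $(Z_t)_{t\in[0,1]}$, started at the mean of $\pi$, with $Z_1\sim\pi$ and $d\langle Z\rangle_t=A_t\,dt$, where $b^{-1}I\preceq A_t\preceq a^{-1}I$. In particular, $b^{-1}I\preceq\operatorname{Cov}(\pi)\preceq a^{-1}I$.*

## 3. EXACT ORDER OF THE BIAS

The *order* of $\psi_M\in\mathcal L$ in a direction $v$ is the least $j\ge2$ such that the $j$-th derivative of $t\mapsto g(\psi_M+tv)$ at $0$ is nonzero. We consider two hypotheses:

- $(\mathrm{Ax}_l)$ Every critical point has order at most $l$ along every coordinate axis.
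- $(\mathrm{Ln}_l)$ Every critical point has order at most $l$ in every direction.

The second assertion of [6, Thm. 3.5] assumes the standard hypotheses, that $\mathcal L$ and all $\mathcal L_\sigma$ are finite, that the $\bar\psi_\sigma$ stay in a compact set, and $(\mathrm{Ax}_l)$. Its conclusion is that, for small $\sigma$,
$$d(\bar\psi_\sigma,\mathcal L)\le C\sigma^{2/(l+2)}.\tag{3.1}$$

### 3.1. Upper bounds

**Theorem 3.1.** *Assume that $\mathcal L$ is finite and that $\bar\psi_\sigma\in\mathcal L_\sigma$ stays bounded as $\sigma\to0$.*

*(a) If $m=1$ and $(\mathrm{Ax}_l)$ holds for some $l$, then $d(\bar\psi_\sigma,\mathcal L)=O(\sigma^2)$. More precisely, along any sequence for which $\bar\psi_\sigma$ tends to a critical point $\psi_M$ of order $j$,*
$$\bar\psi_\sigma-\psi_M=-\frac{g^{(j+1)}(\psi_M)}{j\,g^{(j)}(\psi_M)}\,\sigma^2+O(\sigma^3).$$

*(b) If $g$ is log-concave and satisfies $(\mathrm{Ln}_l)$, then $d(\bar\psi_\sigma,\mathcal L)=O(\sigma^{2/(l-1)})$.*

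**Remark 3.2.** The exponent in (a) is attained for every even $j$: take $U'(x)=x^{j-1}(1+x+x^2)$ and apply Lemma 2.1. The proof of (a) uses the classical description of zeros of solutions of the heat equation by heat polynomials, see [2].

*Proof.* **First step: expansion of $g_\sigma$.** Let $\chi$ be smooth, compactly supported and equal to $1$ near a given compact set. On this set, the contribution of $(1-\chi)g$ to $\nabla g_\sigma$ is $O(e^{-c/\sigma^2})$, since $g$ is bounded. Taylor's formula applied to $\chi g$ then gives, uniformly on compact sets,
$$\nabla g_\sigma=\nabla g+\tfrac{\sigma^2}{2}\nabla\Delta g+O(\sigma^4).\tag{3.2}$$
Hence $\nabla g(\bar\psi_\sigma)=O(\sigma^2)$ and $d(\bar\psi_\sigma,\mathcal L)\to0$. As $\mathcal L$ is finite, we may treat one critical point at a time, and we place it at $0$.

**Second step: proof of (a).** Put $q=j-1$ and write $g'(t)=a_0t^q+a_1t^{q+1}+O(|t|^{q+2})$, with $a_0\ne0$. Let $H_q=\mathbb E(x+\sigma\xi)^q$ and $\rho=|x|+\sigma$. The same cutoff gives, as $\rho\to0$,
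$$g_\sigma'(x)=a_0H_q+a_1H_{q+1}+O(\rho^{q+2}).$$
The polynomial $H_q$ is a combination of the monomials $x^{q-2i}\sigma^{2i}$, $0\le 2i\le q$, with positive coefficients. If $q$ is even, then $H_q\ge c\rho^q$, and $g'_\sigma$ has no zero for small $\rho$. So $q$ is odd, and $|H_q|\ge c|x|\rho^{q-1}$. A zero of $g'_\sigma$ thus satisfies $|x|\le C\rho^2$, whence $x=O(\sigma^2)$. For such $x$,
$$H_q=q!!\,x\sigma^{q-1}+O(\sigma^{q+3}),\qquad H_{q+1}=q!!\,\sigma^{q+1}+O(\sigma^{q+3}).$$
Therefore $x=-(a_1/a_0)\sigma^2+O(\sigma^3)$, which is the claim.

**Third step: proof of (b).** Normalize $U(0)=0$. For a unit vector $v$, let $c_i(v)$, $i\le l$, be the Taylor coefficients of $t\mapsto U(tv)$. By $(\mathrm{Ln}_l)$ and compactness of the sphere, $\sum_i|c_i(v)|\ge c$. By convexity, $U(tv)$ is nonnegative and nondecreasing for $t\ge0$. The equivalence of norms on polynomials of degree at most $l$ gives, for small $t$ and uniformly in $v$,
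$$U(tv)=\max_{0\le r\le1}|U(rtv)|\ge c\sum_{i\le l}|c_i(v)|t^i-Ct^{l+1}\ge ct^l .$$
Thus $|\nabla U(\psi)|\ge U(\psi)/|\psi|\ge c|\psi|^{l-1}$ near $0$. We conclude since $\nabla U(\bar\psi_\sigma)=O(\sigma^2)$. $\square$

### 3.2. Counterexamples for $m\ge2$

We call $g$ *admissible* if its only critical point is a global maximum at $0$, the sets $\mathcal L_\sigma$ are finite, nonempty and uniformly bounded, and the standard hypotheses hold for all $\sigma$. An admissible $g$ satisfying $(\mathrm{Ax}_2)$ meets every hypothesis of (3.1) with $l=2$.

**Theorem 3.3.** *Let $m\ge2$, and let $\omega:(0,1]\to(0,\infty)$ tend to $0$ at $0$. The following hold for every choice of $\bar\psi_\sigma\in\mathcal L_\sigma$.*

*(a) For each even $l\ge4$, there is an admissible log-concave $g$, with $U$ a polynomial, that satisfies $(\mathrm{Ax}_2)$ and $(\mathrm{Ln}_l)$ and has $|\bar\psi_\sigma|\sim\sigma^{2/(l-1)}$.*

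*(b) There is an admissible log-concave $g$ that satisfies $(\mathrm{Ax}_2)$ and has $|\bar\psi_\sigma|\ge\omega(\sigma)$ for all small $\sigma$.*

*(c) There is an admissible $g$ that satisfies $(\mathrm{Ax}_2)$ and $(\mathrm{Ln}_4)$ and has $|\bar\psi_\sigma|\ge\omega(\sigma)$ for all small $\sigma$.*

**Remark 3.4.** The case $l=6$ of (a) has bias $\sigma^{2/5}$, whereas (3.1) predicts $O(\sigma^{1/2})$. The gap in [6] is in Appendix A.2, where the Hessian at the maximum is taken to be negative definite. Hypothesis $(\mathrm{Ax}_2)$ only makes its diagonal entries negative in the original basis. The convergence of the bias to $0$ is not affected. Neither is the bound at a nondegenerate maximum, where (3.2) gives $O(\sigma^2)$.

**Remark 3.5.** Part (a) shows that Theorem 3.1(b) is sharp for even $l\geq4$. For $l=2$, add Gaussian coordinates to the example of Remark 3.2. Parts (b) and (c) show that neither $(\mathrm{Ln}_l)$ nor log-concavity can be dropped.

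*Proof.* It suffices to treat $m=2$. Indeed, adding $\frac12\sum_{i\ge3}\psi_i^2$ to $U$ preserves all the properties below and only appends zeros to the critical points.

A *profile* is an even $C^\infty$ function $\varphi$ with $\varphi(0)=\varphi''(0)=0$, $\varphi''>0$ away from $0$, and $\varphi''(x)\ge cx^2$ for $|x|\ge1$. We also note a consequence of (3.2). If $\mathcal L=\{0\}$ and $\bar\psi_\sigma$ is bounded, then $\bar\psi_\sigma\to0$ and, since $\nabla\Delta g(0)=-g(0)\nabla\Delta U(0)$,
$$\nabla U(\bar\psi_\sigma)=-\tfrac{\sigma^2}2\nabla\Delta U(0)+o(\sigma^2).\tag{3.3}$$

**First step: a straight valley.** Let $P(x)=1-x+2x^2\ge7/8$ and
$$U(x,y)=\varphi(x)+P(x)y^2+By^4 .$$
Then $U_{yy}>0$ and
$$\det\nabla^2U\ge2P\varphi''+y^2\big(12B\varphi''+4+24x-48x^2\big).$$
We have $4+24x-48x^2>0$ for $|x|\le1/10$, and $\varphi''\ge cx^2$ elsewhere. So for $B$ large, $\nabla^2U$ is positive definite away from $0$. Thus $U$ is convex, $\mathcal L=\{0\}$, and $\psi\cdot\nabla U\ge U\ge c|\psi|^2-C$. Lemma 2.1 applies.

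A convolution of log-concave functions is log-concave [18], so $\mathcal L_\sigma$ is the convex set of maximizers of $g_\sigma$. It contains no segment, because $g_\sigma$ is real analytic and tends to $0$ at infinity. Hence it is a single point, of the form $(x_\sigma,0)$ by symmetry, and $g$ is admissible. Since $\nabla\Delta U(0)=(-2,0)$, equation (3.3) gives
$$\varphi'(x_\sigma)\sim\sigma^2.\tag{3.4}$$

The order at $0$ equals $2$ in every direction except that of the $x$-axis. Rotating $g$ by $\pi/4$, which commutes with the smoothing, therefore gives $(\mathrm{Ax}_2)$. The choice $\varphi(x)=x^l/l$ proves (a).

**Second step: a curved valley.** Let $a(x)=\sin(x+\pi/4)-\sin(\pi/4)$ and
$$U(x,y)=\varphi(x)+\tfrac12\big(y-a(x)\big)^2 .$$
Again $\mathcal L=\{0\}$. The Hessian form at $0$ is $(y-x/\sqrt2)^2$, and on the line $y=x/\sqrt2$ we have $U=\varphi(x)+x^4/16+O(|x|^5)$. So $(\mathrm{Ax}_2)$ and $(\mathrm{Ln}_4)$ hold. Lemma 2.1 applies because $x\varphi'(x)\geq cx^4-C$ and
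$$\psi\cdot\nabla U=x\varphi'+(y-a)(y-xa')\ge x\varphi'+\tfrac12y^2-C(1+x^2).$$

We now check that $\mathcal L_\sigma$ is finite. Put $s=\sigma^2/(1+\sigma^2)$. Under $\pi_{\sigma,(x,y)}$, the law of $\psi_2$ given $\psi_1$ is $\mathcal N(sa(\psi_1)+(1-s)y,\,s)$. As $\operatorname{Var}a(\psi_1)\le1$,
$$\operatorname{Var}\psi_2\le s+s^2<s/(1-s)=\sigma^2 .$$
By (2.1), $\partial_y^2\log g_\sigma<0$. Moreover, $\partial_y\log g_\sigma=s\sigma^{-2}(\mathbb Ea(\psi_1)-y)$ changes sign on each vertical line. Its zero set is therefore the graph of a real analytic function $Y$ on $\mathbb R$. The points of $\mathcal L_\sigma$ correspond to the zeros of the analytic function $x\mapsto(\partial_xg_\sigma)(x,Y(x))$. These form a bounded set, hence a finite one, and $g$ is admissible.

The operator $\partial_x+a'(x)\partial_y$ sends $U$ to $\varphi'$. It sends $\Delta U=\varphi''+1+a'^2-(y-a)a''$ to a function whose value at $0$ is $2a'(0)a''(0)=-1$. By (3.3), the first coordinate of $\bar\psi_\sigma$ satisfies
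$$\varphi'(x_\sigma)\sim\sigma^2/2.\tag{3.5}$$

**Third step: choice of the profile.** For $t>0$, let $\delta(t)=\inf\{\sigma^2:\omega(\sigma)\ge t\}$, with $\inf\emptyset=1$. This function is positive and nondecreasing, and $\delta(\omega(\sigma))\le\sigma^2$. Summing bump functions on overlapping dyadic intervals, with coefficients decreasing fast enough near $0$, we obtain a profile with $\varphi''\le\delta/4$ on $(0,1]$. For small $\sigma$, (3.4) or (3.5) gives
$$\varphi'(\omega(\sigma))\le\sigma^2/4<\varphi'(x_\sigma).$$
Thus $x_\sigma>\omega(\sigma)$, which proves (b) and (c). $\square$

## 4. COST OF REDUCING THE VARIANCE

We now turn to nondegenerate maxima, where the bias is $O(\sigma^2)$, and ask how fast a tuning rule can remove it.

### 4.1. Lower bound for all tuning rules

Write $\psi=(x,y)\in\mathbb R\times\mathbb R^{m-1}$ and assume $U(\psi)=U_1(x)+U_2(y)$, where, for some $L\ge3$ and $\kappa\ge1$:

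- (H1) $3\le U_1''\le L$, $U_1'(0)=0$, $U_1'''(0)<0$, and $U_1(-t)\ge U_1(t)$ for all $t\ge0$.
- (H2) $U_2$ is even and $\kappa^{-1}I\preceq\nabla^2U_2\preceq I$.

The maximum of $g$ is then at $0$. Let $\tau_\varepsilon=\inf\{k:|\bar\psi_k|\le\varepsilon\}$.

**Theorem 4.1.** *Assume (H1), (H2) and $m\ge7\kappa+3$, and let $\bar\psi_0=(x_0,y_0)$ with $y_0\ne0$. There is a constant $C$, depending only on $g$ and $\bar\psi_0$, such that for every tuning rule, every $\varepsilon>0$ and all integers $n,N\ge1$,*
$$\mathbb P(\tau_\varepsilon\le n)\le Cn\varepsilon,\qquad \mathbb P\big(\tau_\varepsilon<\infty,\ N_{\tau_\varepsilon}\le N\big)\le CN\varepsilon^3.\tag{4.1}$$

**Corollary 4.2.** *Under the same hypotheses, there is $c>0$ such that, for all $n\ge1$ and every rule with $N_n\le N$ almost surely,*
$$\mathbb E|\bar\psi_n|^2\ge c\max\big(n^{-2},N^{-2/3}\big).$$
*For deterministic sequences $(\sigma_k,\gamma_k,M_k)$, the condition $m\ge7\kappa+3$ can be replaced by $m\ge2$.*

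**Remark 4.3.** The choice $U_2(y)=|y|^2/2$ allows every $m\ge10$. Some condition on $m$ is necessary for adaptive rules. Take $\gamma_k=M_k=1$ and $\sigma_k=1+|\bar\psi_k|$. The conditional density of $\bar\psi_{k+1}$ on the unit ball is then at least $e^{-1/2}g/\int g$. So $\mathbb E\tau_\varepsilon=O(\varepsilon^{-m})$, and (4.1) fails for $m=2$. We do not claim that $7\kappa+3$ is optimal.

**Remark 4.4.** The theorem concerns the iterates of Section 2.2, with a scalar variance and exact simulation. It does not cover MCMC versions, adaptive covariance matrices, or post-processing such as averaging or the extrapolation of [9, Lem. 5].

### 4.2. Heuristics

This subsection only motivates the proof. For small $\sigma$, the mean update attracts the iterate to a point $(b\sigma^2,0)$ with $b>0$. At distance $r$ from $0$, progress seems to require $\sigma^2\lesssim r$. The contraction $\eta\approx\gamma\sigma^2$ must also beat a noise of variance $\eta^2/(\sigma^2M)$, which forces $\eta\lesssim M\sigma^2r^2\lesssim Mr^3$. One therefore expects $r^{-3}$ to grow by $O(1)$ per simulation.

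This is wrong when $x<0$, since a rule can then use the bias to move towards $0$. We replace the distance by the parabolic coordinate $x+\sqrt{x^2+|y|^2}$, which the bias always increases. This coordinate vanishes on a half-line, and the transversal noise keeps the iterates away from that half-line when $m$ is large. A second term will handle steps with large $\sigma$.

### 4.3. Proof of the lower bound

For $x\in\mathbb R$ and $w>0$, with $x^\pm=\max(\pm x,0)$, set
$$u(x,w)=x+\sqrt{x^2+w},\qquad F(x,w)=u(x,w)^{-3},\qquad G(x,w)=(x^-)^6/w^3 .$$
Both $F$ and $G$ are nonincreasing in each argument. The number $u(x,w)$ is the positive root of $w+2xv-v^2$, so that, for $v>0$,
$$v\le u(x,w)\iff w+2xv-v^2\ge0.\tag{4.2}$$

**Proposition 4.5.** *Assume (H1), (H2) and $m\ge7\kappa+3$. There are $\Lambda,C>0$ such that $V(x,y)=(F+\Lambda G)(x,|y|^2)$ has the following property. If $\bar\psi'$ results from one iteration started at $\bar\psi=(x,y)$, $y\ne0$, with any $(\sigma,\gamma,M)$, then*
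$$\mathbb E\,V(\bar\psi')\le V(\bar\psi)+C\min\big(M,\ 1+V(\bar\psi)^{2/3}\big).\tag{4.3}$$

*Proof.* We may assume $\gamma>0$. Write $\bar\psi'=(x',y')$, $\mu=\mathbb Ex'$, $\nu=\mathbb Ey'$, and
$$w=|y|^2,\quad s=\frac{\sigma^2}{1+\sigma^2},\quad\eta=\gamma s,\quad\alpha=1-\eta>0,\quad h^2=\frac{\gamma^2s}M=\frac{\eta^2}{sM}.$$
The law $\pi_{\sigma,\bar\psi}$ is a product, so $x'$ and $y'$ are independent and $T_\sigma(x,y)=(T_1(x),T_2(y))$.

**First step: the mean.** We have
$$T_1(0)=\frac{\int_0^\infty t\,\big(e^{-U_1(t)}-e^{-U_1(-t)}\big)e^{-t^2/2\sigma^2}dt}{\int_{\mathbb R}e^{-U_1(t)}e^{-t^2/2\sigma^2}dt}.$$
By (H1), the difference in the numerator is nonnegative, and at least $ct^3$ near $0$. The numerator is thus at least $c\min(\sigma,1)^5$, while the denominator is at most $C\min(\sigma,1)$. Hence there is $\beta>0$ with $T_1(0)\ge\beta s^2$ for all $\sigma$.

By (2.1) and Lemma 2.2,
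$$\frac{3s}{1+2s}=\frac{3\sigma^2}{1+3\sigma^2}\le1-T_1'\le\frac{L\sigma^2}{1+L\sigma^2}\le\min(Ls,1).$$
The left side is at least $s$, and at least $2s$ if $s\le1/4$. Since $\mu=x+\gamma(T_1(x)-x)$, we obtain
$$\mu\ge\beta\eta s+\begin{cases}(1-\min(L\eta,\gamma))\,x&\text{if }x\ge0,\\ \alpha x&\text{if }x<0,\\ (1-2\eta)\,x&\text{if }x<0\text{ and }s\le1/4.\end{cases}\tag{4.4}$$
Likewise $\nabla T_2\succeq(1-s)I$, and $T_2(0)=0$ by symmetry. So $\nu\cdot y\ge\alpha w$, and $|\nu|^2\ge\alpha^2w$.

**Second step: the noise.** The Hessian of the potential of $\pi_{\sigma,\bar\psi}$ is at least $1/s$ in the first coordinate, and lies between $I/(\kappa s)$ and $I/s$ in the others. We apply Lemma 2.2 independently to each block of each of the $M$ draws and take the combination defining $\bar\psi'$. This gives independent continuous martingales $X_t,Y_t$, started at $(\mu,\nu)$, with $(X_1,Y_1)$ distributed as $(x',y')$ and
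$$d\langle X\rangle_t\le h^2dt,\qquad d\langle Y\rangle_t=h^2A_t\,dt,\qquad I\preceq A_t\preceq\kappa I .$$
Let $\lambda_t\in[1,\kappa]$ be the largest eigenvalue of $A_t$. As $\operatorname{tr}A_t\ge\lambda_t+m-2$,
$$8\lambda_t+1-\operatorname{tr}A_t\le7\kappa+3-m\le0.\tag{4.5}$$

At any point $(x,w)$ with $w>0$, put $r=\sqrt{x^2+w}$, $\zeta=x/r$ and $D=3/(2ru^4)$. From $u_x=u/r$, $u_w=1/(2r)$ and $u=r(1+\zeta)$, we compute
$$F_w=-D,\qquad\tfrac12F_{xx}=D(1+\zeta)(3+\zeta),\qquad2wF_{ww}=D(1-\zeta)(5+\zeta).$$
The last two quantities are nonnegative, and their sum is $8D$.

Let $W_t=|Y_t|^2+(1-t)h^2$. By Itô's formula and (4.5), the drift of $F(X_t,W_t)$ on $[0,1)$ is at most
$$h^2\Big[\tfrac12F_{xx}+(\operatorname{tr}A_t-1)F_w+2\,Y_t^\top A_tY_t\,F_{ww}\Big]\le h^2D\,(8\lambda_t+1-\operatorname{tr}A_t)\le0 .$$
The drift of $W_t^{-3}$ is at most $3h^2W_t^{-4}(8\lambda_t+1-\operatorname{tr}A_t)\le0$. Both processes are nonnegative local supermartingales, so Fatou's lemma gives
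$$\mathbb EF(x',|y'|^2)\le F(\mu,W),\qquad\mathbb E|y'|^{-6}\le W^{-3},\qquad\text{where }W=\alpha^2w+h^2.\tag{4.6}$$

Next, $\phi(t)=\mathbb E(X_t^-)^6$ satisfies $\phi'\le15h^2\,\mathbb E(X_t^-)^4\le15h^2\phi^{2/3}$, by Itô's formula and Hölder's inequality. Hence $\phi(1)\le((\mu^-)^2+5h^2)^3$. By independence,
$$\mathbb EG(x',|y'|^2)\le\left(\frac{(\mu^-)^2+5h^2}{\alpha^2w+h^2}\right)^3\le\max\left(\frac{(\mu^-)^2}{\alpha^2w},5\right)^3\le G(\mu/\alpha,w)+125.\tag{4.7}$$

By (4.4), $\mu^-\le\alpha x^-$, so that $\Gamma:=G(x,w)-G(\mu/\alpha,w)\ge0$. Write $u=u(x,w)$ and $\tilde u=u(\mu,W)$. In view of (4.6) and (4.7), it remains to prove
$$\tilde u^{-3}-u^{-3}\le\Lambda\Gamma+C\min(M,1+u^{-2}).\tag{4.8}$$
We use the constants $s_0=1/(2L)$ and $p=\beta s_0$, and the polynomial
$$Q(v)=W+2\mu v-v^2=(\tilde u-v)\big(v+\sqrt{\mu^2+W}-\mu\big).$$

**Third step: the case $s\le s_0$.** We may assume $\tilde u<u$. By (4.4),
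$$\mu\ge(1-2\eta)x-(L-2)\eta x^++\beta\eta s .$$
Using $\alpha^2\ge1-2\eta$, $w+2xu=u^2$ and $2x^+\le u$, we find
$$Q(u)\ge-L\eta u^2+2\beta\eta su+\frac{\eta^2}{sM}.$$
On the other hand, $Q(u)\le-(u-\tilde u)u$. Thus $\delta:=1-\tilde u/u$ satisfies
$$0<\delta\le\eta\left(L-\frac{2\beta s}u-\frac{\eta}{sMu^2}\right).$$
The bracket is positive, so $s<Lu/(2\beta)$ and $\eta<LsMu^2$. Since also $\eta\le s\le s_0$, we get $\delta\le L\eta\le1/2$ and
$$\delta\le\frac{L^2u}{2\beta}\min(LMu^2,1).$$
As $(1-\delta)^{-3}\le1+14\delta$ on $[0,1/2]$, it follows that
$$\tilde u^{-3}-u^{-3}\le\frac{7L^2}\beta\min(LM,u^{-2}),$$
which implies (4.8).

**Fourth step: the case $s>s_0$.** There are three situations.

– *Suppose $x\ge0$.* Then $\mu\ge(1-\gamma)x+\gamma\beta s_0^2$ and $W\ge(1-\gamma)^2w$. Hence
$$\tilde u\ge(1-\gamma)u+\gamma\beta s_0^2\ge\min(u,\beta s_0^2),$$
and $\tilde u^{-3}-u^{-3}\le C$.

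– *Suppose $x<0$ and $\alpha|x|\le p/2$.* Then $\mu\ge\alpha x+\eta p$. Let $v=\min(u,p/2)$. By (4.2), $w\ge v^2-2xv$, so
$$Q(v)\ge\alpha^2(v^2-2xv)+2v(\alpha x+\eta p)-v^2\ge2\eta v\,(p-\alpha|x|-v)\ge0 .$$
Thus $\tilde u\ge v$, and again $\tilde u^{-3}-u^{-3}\le C$.

– *Suppose $x<0$ and $\alpha|x|>p/2$.* Put $\rho=1/\alpha$, so that $1<\rho<2|x|/p$. Since $\mu\ge\alpha x$ and $W\ge\alpha^2w$, we have $\tilde u^{-3}\le\rho^3u^{-3}$. Also,
$$u^{-3}=\frac{(\sqrt{x^2+w}+|x|)^3}{w^3}\le\frac{27\max(|x|,\sqrt w)^3}{w^3}.$$
If $w\ge x^2$, this gives $\tilde u^{-3}\le27\rho^3/|x|^3\le216/p^3$. If $w<x^2$, it gives
$$\tilde u^{-3}-u^{-3}\le3\rho^2(\rho-1)\frac{27|x|^3}{w^3}\le\frac{324}{p^2}\,\frac{(\rho-1)|x|^5}{w^3}.$$
Now $\rho\mu\ge x+(\rho-1)p$ and $(\rho-1)p/2<|x|$. Therefore $(\rho\mu)^-\le|x|-(\rho-1)p/2$, and
$$\Gamma\ge\frac p2\,\frac{(\rho-1)|x|^5}{w^3}.$$
So (4.8) holds with $\Lambda=648/p^3$. $\square$

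*Proof of Theorem 4.1.* Each iteration either does not move or has a conditional density. So, almost surely, the second block of every iterate is nonzero, and $V_k=V(\bar\psi_k)$ is defined. If $|\bar\psi_k|\le\varepsilon$, then $V_k\ge(2\varepsilon)^{-3}$.

Take $C\ge1$ in (4.3). By Jensen's inequality, the conditional expectation of $V_{k+1}^{1/3}$ given the past is at most
$$\big(V_k+CV_k^{2/3}+C\big)^{1/3}\le V_k^{1/3}+C .$$
Stopping at $\tau_\varepsilon\wedge n$ gives $\mathbb P(\tau_\varepsilon\le n)\le2\varepsilon(V_0^{1/3}+Cn)$.

Next, let $S=\inf\{k:N_{k+1}>N\}\le N$. This is a stopping time, because $M_k$ is chosen before the draws of iteration $k$. Summing (4.3) over $k<\tau_\varepsilon\wedge S$ gives
$$\mathbb EV_{\tau_\varepsilon\wedge S}\le V_0+C\,\mathbb EN_{\tau_\varepsilon\wedge S}\le V_0+CN .$$
The second event in (4.1) is $\{\tau_\varepsilon\le S\}$. Its probability is therefore at most $8\varepsilon^3(V_0+CN)$. $\square$

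*Proof of Corollary 4.2.* For the first claim, apply (4.1) with $Cn\varepsilon=1/2$, and then with $CN\varepsilon^3=1/2$.

For the second, choose $j$ with $1+j(m-1)\ge7\kappa+3$. Run the same deterministic rule on the potential $U_1(x)+\sum_{i\le j}U_2(y^i)$, starting from $(x_0,y_0,\dots,y_0)$. This potential satisfies (H1) and (H2) with the same $\kappa$. Each block evolves with the same law as in the original model, so the new mean squared error is at most $j\,\mathbb E|\bar\psi_n|^2$. The first claim applies to it. $\square$

### 4.4. Schedules attaining the lower bound

**Proposition 4.6.** *Assume that $\nabla U(0)=0$ and $\lambda I\preceq\nabla^2U\preceq LI$ with $\lambda>0$. Let $\theta=\lambda/(1+\lambda)$, $k_0\ge3/\theta$ and $t_k=k_0/(k+k_0)$.*

*(a) If $\sigma_k^2=t_k^{1/3}$, $\gamma_k=t_k^{2/3}$ and $M_k=1$, then $\mathbb E|\bar\psi_n|^2=O(n^{-2/3})$.*

*(b) If $\sigma_k^2=t_k$, $\gamma_k=1$ and $M_k=\lceil t_k^{-2}\rceil$, then $\mathbb E|\bar\psi_n|^2=O(n^{-2})$ and $N_n=O(n^3)$.*

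On the models of Theorem 4.1, schedule (a) is thus optimal, up to a constant, in the number of simulations. Schedule (b) is optimal in simulations and in iterations at once. The scale $\sigma\asymp N^{-1/6}$ is the one found in [9] for a single score estimate, and the argument below is the usual one in stochastic approximation.

*Proof.* Let $H=\nabla^2U(0)$. Smoothness at $0$ and the bound on the Hessian give $|\nabla U(\psi)-H\psi|\le C|\psi|^2$ everywhere. Under $\pi_{\sigma,0}$, integration by parts gives $\mathbb E\psi=-\sigma^2\mathbb E\nabla U(\psi)$, and (A.1) below gives $\mathbb E|\psi|^2\le m\sigma^2$. Hence $|(I+\sigma^2H)T_\sigma(0)|\le C\sigma^4$, and $|T_\sigma(0)|\le C\sigma^4$.

By Lemma 2.2, $T_\sigma$ is $(1+\lambda\sigma^2)^{-1}$-Lipschitz and $\operatorname{Cov}(\pi_{\sigma,\bar\psi})\preceq\sigma^2I$. In both schedules, $\sigma_k\le1$ and $\gamma_k\sigma_k^2=t_k$. The conditional mean of $\bar\psi_{k+1}$ therefore has norm at most $(1-\theta t_k)|\bar\psi_k|+Ct_k\sigma_k^2$. By convexity of the square, $e_k=\mathbb E|\bar\psi_k|^2$ satisfies
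$$e_{k+1}\le(1-\theta t_k)e_k+Ct_k\sigma_k^4+\frac{m\gamma_k^2\sigma_k^2}{M_k}\le(1-\theta t_k)e_k+C_1t_k^{1+a},$$
with $a=2/3$ in (a) and $a=2$ in (b). Since $t_{k+1}^a\ge(1-2\theta t_k/3)\,t_k^a$, induction gives $e_k\le\max(e_0,3C_1/\theta)\,t_k^a$. $\square$

### 4.5. Application to a binary response model

We end with a latent variable model to which Theorem 4.1 applies. A binary response for the coordinate $\psi_i$ is the sign of a latent variable $z=\psi_i+\epsilon$, where $\epsilon$ is standard logistic. The complete likelihood is not curved exponential: the functions $z\mapsto\log\cosh((z-t)/2)$, $t\in\mathbb R$, have distinct complex singularities and so span a space of infinite dimension.

For $\psi_1$, we observe one positive response and a Gaussian measurement of variance $1/3$, equal to $0$. For each other coordinate, we observe one positive response, one negative response and a Gaussian measurement of variance $2$, equal to $0$. All noises are independent. Up to constants,
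$$U_1(t)=\tfrac32t^2+\log(1+e^{-t}),\qquad U_2(y)=\sum_i\Big(\tfrac14y_i^2+2\log\cosh\tfrac{y_i}2\Big).$$

Then (H2) holds with $\kappa=2$. The minimizer $t^*$ of $U_1$ is positive, and $U_1''(t)=3+\frac14\cosh^{-2}(t/2)$ is even, with negative derivative on $(0,\infty)$. So $U_1'''(t^*)<0$ and $U_1''(t^*-t)\ge U_1''(t^*+t)$ for $t\ge0$. Integrating twice gives (H1) after moving $t^*$ to the origin. Theorem 4.1 thus applies for $m\ge17$, and the deterministic case of Corollary 4.2 applies for all $m\ge2$.

## 5. CONCLUSION

For smooth likelihoods with critical points of finite order, the bias of exponentialization is $O(\sigma^2)$ in dimension one. In higher dimension, the smoothing can push the maximum along a flat valley, and finite order along the axes, or even along all lines, gives no rate. Log-concavity together with order at most $l$ along all lines restores the rate $\sigma^{2/(l-1)}$, which is sharp for even $l$.

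The compromise between bias and speed observed in [6] cannot in general be removed by tuning. On the models of Theorem 4.1, the best accuracy of the iterates after $N$ simulations is of order $N^{-1/3}$. The schedule $\sigma_k\asymp k^{-1/6}$, $\gamma_k\asymp k^{-2/3}$ of Proposition 4.6 achieves it, and an adaptive rule gains at most a constant factor.

## APPENDIX A. PROOFS OF THE LEMMAS OF SECTION 2

### A.1. Proof of Lemma 2.1

Integrating the hypothesis along rays shows that $g$ has Gaussian decay. So $g_\sigma$ tends to $0$ at infinity and $\mathcal L_\sigma\ne\emptyset$. Under $\pi_{\sigma,\bar\psi}$, the divergence theorem on large balls gives
$$m=\mathbb E[\psi\cdot\nabla U(\psi)]+\sigma^{-2}\,\mathbb E[\psi\cdot(\psi-\bar\psi)].\tag{A.1}$$
Let $R^2=(m+C)/c$, with the constants of the hypothesis. Since $2\psi\cdot(\psi-\bar\psi)\ge|\psi|^2-|\bar\psi|^2$, we deduce
$$2c\sigma^2\big(\mathbb E|\psi|^2-R^2\big)+\big(\mathbb E|\psi|^2-|\bar\psi|^2\big)\le0 .$$
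Hence $\mathbb E|\psi|^2\le\max(|\bar\psi|^2,R^2)$. If $\bar\psi\in\mathcal L_\sigma$, then $\bar\psi=\mathbb E\psi$ and the second bracket is nonnegative, so $|\bar\psi|^2\le\mathbb E|\psi|^2\le R^2$.

Let $J(\psi)=((|\psi|-R)^+)^2$, whose gradient is $2$-Lipschitz. The conditional mean of $\bar\psi_{k+1}$ has norm at most $\max(|\bar\psi_k|,R)$. The trace of its conditional covariance is at most $\gamma_k^2\max(|\bar\psi_k|^2,R^2)$. Therefore
$$\mathbb E\big[J(\bar\psi_{k+1})\mid\bar\psi_0,\dots,\bar\psi_k\big]\le(1+2\gamma_k^2)J(\bar\psi_k)+2\gamma_k^2R^2 .$$
As in [19], $(J(\bar\psi_k)+R^2)/\prod_{i<k}(1+2\gamma_i^2)$ is a nonnegative supermartingale. Since $\sum\gamma_k^2<\infty$, the iterates are almost surely bounded, which is (A).

The exponentialized model has the form (M1) with statistic $\psi$, $\Phi(\bar\psi)=\bar\psi/\sigma^2$ and $\Psi(\bar\psi)=|\bar\psi|^2/2\sigma^2$, the factor free of $\bar\psi$ being part of the reference measure. Its maximization map is the identity. As $g$ is positive and bounded, $\log g_\sigma$ and all moments of $\pi_{\sigma,\bar\psi}$ are finite and smooth in $\bar\psi$, with differentiation under the integral allowed. This gives the remaining hypotheses. $\square$

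### A.2. Proof of Lemma 2.2

We use Caffarelli's contraction theorem [4], as stated in [5, Thm. 1]. If $e^{-W_0}$ and $e^{-W_1}$ are smooth probability densities with $\nabla^2W_0\preceq b_0I$ and $\nabla^2W_1\succeq a_1I\succ0$, then the optimal transport map from the first to the second, which is the gradient of a convex function, is $\sqrt{b_0/a_1}$-Lipschitz.

Let $\Theta$ be this map from $\mathcal N(0,I)$ to $\pi$. Its inverse is the optimal map in the other direction. Applying the theorem to both shows that, almost everywhere, $\nabla\Theta$ is symmetric with $b^{-1/2}I\preceq\nabla\Theta\preceq a^{-1/2}I$.

Let $(B_t)$ be a Brownian motion and $Z_t=\mathbb E[\Theta(B_1)\mid B_t]$. This is the embedding of Bass [3], applied to log-concave laws on the line in [11]. Itô's formula gives $dZ_t=\Sigma_t\,dB_t$ with $\Sigma_t=\mathbb E[\nabla\Theta(B_1)\mid B_t]$. The matrix $\Sigma_t$ is symmetric and obeys the same bounds as $\nabla\Theta$, so $A_t=\Sigma_t^2$ is as required. Finally, $\operatorname{Cov}(\pi)=\mathbb E\int_0^1A_t\,dt$. $\square$

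## REFERENCES

[1] C. Andrieu, N. Chopin, E. Fincato and M. Gerber, Gradient-free optimization via integration. Preprint arXiv:2408.00888 (2024).

[2] S. Angenent, The zero set of a solution of a parabolic equation. *J. Reine Angew. Math.* **390** (1988) 79–96.

[3] R.F. Bass, Skorokhod imbedding via stochastic integrals, in *Séminaire de Probabilités XVII*. Springer (1983) 221–224.

[4] L.A. Caffarelli, Monotonicity properties of optimal transportation and the FKG and related inequalities. *Commun. Math. Phys.* **214** (2000) 547–563.

[5] S. Chewi and A.-A. Pooladian, An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. Preprint arXiv:2203.04954 (2022).

[6] V. Debavelaere and S. Allassonnière, On the curved exponential family in the Stochastic Approximation Expectation Maximization algorithm. *ESAIM: Probab. Stat.* **25** (2021) 408–432.

[7] B. Delyon, M. Lavielle and E. Moulines, Convergence of a stochastic approximation version of the EM algorithm. *Ann. Stat.* **27** (1999) 94–128.

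[8] A.P. Dempster, N.M. Laird and D.B. Rubin, Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Stat. Soc. Ser. B* **39** (1977) 1–22.

[9] A. Doucet, P.E. Jacob and S. Rubenthaler, Derivative-free estimation of the score vector and observed information matrix with application to state-space models. Preprint arXiv:1304.5768 (2015).

[10] W.F. Eddy, Optimum kernel estimators of the mode. *Ann. Stat.* **8** (1980) 870–882.

[11] Y. Hariya, A connection of the Brascamp–Lieb inequality with Skorokhod embedding. *Electron. Commun. Probab.* **19** (2014).

[12] E.L. Ionides, A. Bhadra, Y. Atchadé and A. King, Iterated filtering. *Ann. Stat.* **39** (2011) 1776–1802.

[13] H. Jo, From nonsmooth minima to smooth branches via heat kernel regularization. Preprint arXiv:2604.05372 (2026).

[14] E. Kuhn and M. Lavielle, Maximum likelihood estimation in nonlinear mixed effects models. *Comput. Stat. Data Anal.* **49** (2005) 1020–1038.

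[15] P.H. Nguyen, L.M. Nguyen and M. van Dijk, Tight dimension independent lower bound on the expected convergence rate for diminishing step sizes in SGD. Preprint arXiv:1810.04723 (2018).

[16] Y. Peres, S. Popov and P. Sousi, Self-interacting random walks. Preprint arXiv:1203.3459 (2012).

[17] B.T. Polyak and A.B. Tsybakov, Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.* **26** (1990) 126–133.

[18] A. Prékopa, On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** (1973) 335–343.

[19] H. Robbins and D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in *Optimizing Methods in Statistics*. Academic Press (1971) 233–257.

[20] G.C. Wei and M.A. Tanner, A Monte Carlo implementation of the EM algorithm and the poor man's data augmentation algorithms. *J. Am. Stat. Assoc.* **85** (1990) 699–704.

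[21] Z. Yi, C. Pan, G. Shi and G. Qu, Global convergence of sampling-based nonconvex optimization through diffusion-style smoothing. Preprint arXiv:2605.16520 (2026).
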